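# The Cost of the Ambient Dimension for Approximating Sobolev Classes on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the manifold hypothesis, the complexity of approximation is expected to depend only on the intrinsic geometry of the data. Known lower bounds agree with this, while known upper bounds grow at least linearly in the ambient dimension $D$. We determine the true dependence for a hypothesis class that is fixed before the manifold is known. Consider all $d$-dimensional submanifolds of $\mathbb R^D$ with bounded geometry, reach bounded below, and $\beta\ge2$ bounded derivatives of the embedding. For $d\ge3$, the least pseudo-dimension of one class that $\varepsilon$-approximates the intrinsic Sobolev ball of order $k$ on all of them is
$$\Theta\big(\varepsilon^{-d/\min\{k,\beta+1\}}+\log D\big).$$
The ambient dimension therefore costs only an additive logarithm, but no class avoids this cost: below pseudo-dimension $c\log D$, the error is bounded away from zero. Curves are exceptional. For $d=1$, $\beta=2$ and $k\ge3$, the answer is $\Theta(\min\{D^{1/6}\varepsilon^{-1/3},\varepsilon^{-2/5}\}+\log D)$.

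## 1 Introduction

The manifold hypothesis explains the success of learning in high dimensions by supposing that data in $\mathbb R^D$ lie on a manifold of dimension $d\ll D$. Tan, Mukherjee, Tang and Schönlieb (2024) studied this explanation through pseudo-dimension. They showed that approximating a Sobolev ball of order $k$ to accuracy $\varepsilon$ requires pseudo-dimension $\Omega(\varepsilon^{-d/k})$, with a purely intrinsic constant, and contrasted this with upper bounds for neural networks, which involve $D$ and the embedding. Their width allows the approximating class to be tailored to the manifold. An architecture, however, is usually chosen without knowing the manifold. This leaves open whether the extrinsic terms are necessary.

We answer this question with matching upper and lower bounds (Theorem 5). The intrinsic rate is attained by a single class, with no logarithmic loss in $\varepsilon$, subject to two corrections. One must add $\log D$ to the pseudo-dimension, and intrinsic smoothness beyond order $\beta+1$ cannot be used. Both corrections are already forced by flat tori. For curves, the ambient dimension can instead enter as a polynomial factor (Theorem 6).

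### 1.1 Related Works

**Widths.** Maiorov and Ratsaby (1999) found the pseudo-dimension widths of Sobolev balls on the cube. Tan et al. (2024) extended the lower bound to a fixed compact manifold. Such bounds cannot detect $D$.

**Networks on manifolds.** Chen et al. (2022), Schmidt-Hieber (2019) and Nakada and Imaizumi (2020) obtain rates whose exponent is governed by $d$. Labate and Shi (2023) use random projections, as we do in Step 1. Nagler and Langer (2026) study approximation by one class uniformly over low-dimensional sets. We are not aware of an earlier lower bound for manifolds that grows with $D$ and applies to arbitrary classes.

**Regularity of the embedding.** Bounds on dimension, volume and reach are the usual formal version of the manifold hypothesis (Fefferman et al., 2016). Green et al. (2021) prove optimal regression rates for Laplacian eigenmaps up to smoothness three. Rosa and Rousseau (2024) treat every smoothness, on manifolds with at least three more derivatives than the target.

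**Partial concepts.** A function on an unknown manifold is a partially defined function on $\mathbb R^D$. Alon et al. (2021) asked whether halfspaces with a margin extend to total classifiers of bounded VC dimension. Bourneuf, Kiladjian and Thomassé (2026) showed by Ramsey theory that they do not. Lemma 9 is a related quantitative statement about measures, proved by a different method.

## 2 Background

Fix integers $d,k\ge1$ and $\beta\ge2$, exponents $1\le q\le p\le\infty$, and $\Lambda\ge1$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on these parameters. In particular, they never depend on $D$. We write $\mathbb T=\mathbb R/\mathbb Z$.

### 2.1 Pseudo-Dimension as Complexity

A *class* is a family $\mathcal H=\{h_\theta\}$ of real functions on $\mathbb R^D$, indexed by a standard Borel space, such that $h_\theta(z)$ is jointly Borel. This is the usual measurability condition of empirical process theory. Set $\operatorname{sign}(0)=1$. The *pseudo-dimension* $\dim_p\mathcal H$ is the supremum of those $n$ for which there are points $z_i$ and thresholds $\tau_i$ such that $(\operatorname{sign}(h(z_i)-\tau_i))_{i\le n}$ takes all $2^n$ values.

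We say that $h$ *errs* on a triple $(z,\tau,\sigma)$, where $\sigma=\pm1$, if $\operatorname{sign}(h(z)-\tau)\ne\sigma$. The error sets of the functions in $\mathcal H$ have VC dimension at most $\dim_p\mathcal H$.

**Proposition 1.** *Let $\mathcal C$ be a family of sets, measurable in the above sense, with VC dimension at most $n$, where $n\ge1$.*

- *(a) (Sauer, 1972) It cuts at most $(e\ell/n)^n$ subsets out of any $\ell\ge n$ points.*
- *(b) (Assouad, 1983) Its dual has VC dimension below $2^{n+1}$. Hence any $\ell$ members generate at most $(\ell+1)^{2^{n+1}}$ atoms.*
- *(c) (Haussler, 1995) For each probability measure $\mu$ and $0<t\le1$, it has a $t$-net of size at most $(C/t)^n$ for the distance $\mu(A\triangle B)$.*
- *(d) If $X_1,\dots,X_K$ are independent, not necessarily with the same law, then*
$$\mathbb E\sup_{A\in\mathcal C}\Big|\frac1K\sum_{a}\big(\mathbf 1_A(X_a)-\mathbb P(X_a\in A)\big)\Big|\le C\sqrt{n/K}.$$

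Part (d) is the standard consequence of (c), symmetrization and Dudley's entropy integral.

### 2.2 Riemannian Geometry

**Definition 2.** Let $\mathfrak M_D$ be the set of smooth, closed, connected $d$-dimensional submanifolds $\iota:M\hookrightarrow\mathbb R^D$, with the induced metric, such that for $0\le j\le\beta$:

1. (intrinsic bounds) $\operatorname{vol}(M)\le\Lambda$ and $|\nabla^j\mathrm{Rm}|\le\Lambda$;
2. (extrinsic bounds) $\operatorname{reach}(M)\ge1/\Lambda$ and $|\nabla^j\iota|\le\Lambda$.

For $\beta=2$, up to a change of $\Lambda$, the extrinsic bounds say only that $M$ lies in a fixed ball and has reach bounded below.

**Proposition 3** (Niyogi et al., 2008; Aamari et al., 2019; Eichhorn, 1991). *Each $M\in\mathfrak M_D$ has injectivity radius at least $c$ and is covered by $Ct^{-d}$ geodesic balls of radius $t$, for $0<t\le1$. Its geodesic and Euclidean distances are comparable. In normal coordinates on balls of radius $c$, the metric is uniformly positive definite and has $C^\beta$ norm at most $C$.*

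We also use a consequence of Federer (1959, Thm. 4.18). A bi-Lipschitz embedding of $\mathbb T^d$ has reach bounded below in terms of its bi-Lipschitz constant and its $C^2$ norm.

### 2.3 Sobolev Functions on Manifolds

Let $W^{k,p}(1;M)$ consist of the functions whose covariant derivatives satisfy $\|\nabla^jf\|_{L^p(M)}\le1$ for $0\le j\le k$. This set does not depend on the embedding.

**Definition 4** (Universal width). Set
$$\rho_n(D)=\inf_{\dim_p\mathcal H\le n}\ \sup_{M\in\mathfrak M_D}\ \sup_{f\in W^{k,p}(1;M)}\ \inf_{h\in\mathcal H}\|f-h\|_{L^q(M)},$$
and let $n(\varepsilon,D)$ be the least $n\ge1$ with $\rho_n(D)\le\varepsilon$.

Taking the infimum over $\mathcal H$ after fixing $M$ gives the width of Tan et al. (2024).

## 3 Main Result

We state the results, outline the argument, and then prove the first theorem. The supporting lemmas are proved in Appendices A–C. Throughout, $s=\min\{k,\beta+1\}$, and we assume $\Lambda\ge\Lambda_*(d,\beta)$ and $D\ge D_*(d)$ for suitable constants.

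**Theorem 5.** *Suppose that $d\ge3$ or $k\le\beta$. Then for all $0<\varepsilon\le c$,*
$$n(\varepsilon,D)\asymp\varepsilon^{-d/s}+\log D .$$
*The lower bound holds even if $M$ ranges only over the flat tori in $\mathfrak M_D$.*

Some restriction on $d$ is necessary, as the next result shows. Its proof is in Appendix D.

**Theorem 6.** *Let $d=1$, $\beta=2$ and $k\ge3$. Then for all $0<\varepsilon\le c$,*
$$n(\varepsilon,D)\asymp\min\{D^{1/6}\varepsilon^{-1/3},\ \varepsilon^{-2/5}\}+\log D .$$

Each direction has an obstacle. For the upper bound, projecting to a bounded dimension distorts the metric, whereas storing a tangent plane in every cell costs order $D$ parameters per cell. For the lower bound, the Sobolev ball of each single manifold has entropy independent of $D$, so no packing argument on one manifold can work.

### 3.1 Proof Sketch

- **Step 1.** One of polynomially many linear maps sends $M$ faithfully to a bounded dimension. Dyadic cubes there divide $M$ into $O(n)$ cells.
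- **Step 2.** With probability $e^{-Cn}$, a Gaussian field on the tree of cubes guesses all tangent frames accurately enough. A list of $e^{Cn}D^C$ guesses serves every manifold.
- **Step 3.** Piecewise polynomials in the guessed coordinates attain the rate.
- **Step 4.** If $n\le c\log D$, there are two small, distant Gaussian clouds that the class cannot distinguish. We pass two sheets of one flat torus through samples from them.
- **Step 5.** An isometric embedding can slide cells of size $r$ along themselves by $\pm r^{\beta+1}$, with independent signs. This limits the usable smoothness.

### 3.2 Proof of Theorem 5

Put $\omega_1(t)=\sqrt t$, $\omega_2(t)=1+\log t$, and $\omega_d(t)=1$ for $d\ge3$. We prove three bounds, valid for all $d,k,\beta$:
$$\rho_n(D)\le Cn^{-k/d}+Cn^{-(\beta+1)/d}\,\omega_d(\min\{D,n\})\qquad\text{if }n\ge C\log D,\tag{1}$$
$$\rho_n(D)\ge c\qquad\text{if }1\le n\le c\log D,\tag{2}$$
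$$\rho_n(D)\ge c\,n^{-s/d}\qquad\text{if }n\ge1.\tag{3}$$
Under the hypothesis of the theorem, the right side of (1) is $O(n^{-s/d})$, so these bounds suffice. By Hölder's inequality, we may take $q=p$ in (1), and $q=1$ in (2) and (3).

For (1), let $J$ be a large integer, and put
$$r=2^{-J},\qquad N=r^{-d},\qquad \eta=r\,\omega_d(\min\{D,N\}).$$
Then $\eta\ge r$, and $\eta\to0$ uniformly in $D$ as $J\to\infty$. We construct a class with pseudo-dimension at most $C(N+\log D)$ and error at most $C(r^s+r^\beta\eta)$. Choosing $N\asymp n$ gives (1). For bounded $n$, the zero function suffices.

We twice use a selection principle in the manner of Newman (1991). If a random object works for each of $A$ instances with probability at least $\pi_0$, then some $\lceil(1+\log A)/\pi_0\rceil$ realizations contain a working object for every instance. This follows from a union bound.

**Step 1. Locating the manifold.** By Eftekhari and Wakin (2015, Thm. 2), there is $m_0=m_0(d,\Lambda)$ with the following property. For each $M\in\mathfrak M_D$, an $m_0\times D$ matrix $\Pi$ with independent $\mathcal N(0,1/m_0)$ entries preserves all Euclidean distances in $M$ within a factor of two, with probability at least $0.9$. By Markov's inequality, with probability at least $1/2$ we have in addition $\|\Pi\|\le C\sqrt D$ and $\Pi M\subset B(0,C)$.

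By Proposition 3, $\mathfrak M_D$ has a $\zeta$-net in Hausdorff distance of log-cardinality at most $C\zeta^{-d}D\log(C/\zeta)$. Apply the selection principle to this net with $\zeta=cr/\sqrt D$. We obtain $(DN)^C$ matrices such that, for every $M$, one of them satisfies $\Pi M\subset B(0,C)$ and
$$\tfrac12|z-z'|-r\le|\Pi z-\Pi z'|\le2|z-z'|+r\qquad(z,z'\in M).\tag{4}$$

Let $\mathcal T$ be the forest of half-open dyadic cubes in $\mathbb R^{m_0}$ that meet $\Pi M$ and have side $2^{-j}$, $0\le j\le J$. By (4) and Proposition 3, level $j$ contains at most $C2^{jd}$ cubes. The forest is specified by its roots and $2^{m_0}$ bits per vertex, so at most $e^{CN}$ forests occur.

For $Q\in\mathcal T$ at level $j$, pick $z_Q\in M\cap\Pi^{-1}Q$. By (4), this intersection lies in the geodesic ball $B_M(z_Q,C_02^{-j})$ for a constant $C_0$. The balls belonging to the leaves have bounded overlap, since $z$ can lie in such a ball only if $Q$ is within $Cr$ of $\Pi z$.

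**Step 2. Guessing the tangent frames.** Choose $d\times D$ matrices $T_Q$ whose rows are orthonormal bases of $T_{z_Q}M$. Choose them freely at the roots, and otherwise by parallel transport from the parent $Q'$ along a shortest geodesic. The second fundamental form is bounded, so $\|T_Q-T_{Q'}\|\le C2^{-j}$ at level $j$.

**Lemma 7.** *Fix a forest with leaves at level $J$ and at most $C_12^{jd}$ vertices at level $j$. An instance consists of:*

- *vectors $v_Q\in\mathbb R^D$ with $|v_Q-v_{Q'}|\le C_12^{-j}$ at level $j$, where $v_{Q'}=0$ if $Q$ is a root;*
- *for each leaf, a nonempty set $W_Q\subset B(0,C_1)$ that is covered by $(C_1/t)^d$ balls of radius $t$ for all $0<t\le1$.*

*There is a list of at most $e^{CN}D^C$ families $(u_Q)$ such that, for every instance, one of them satisfies*
$$\sup_{w\in W_Q}|\langle u_Q-v_Q,w\rangle|\le C\eta\quad\text{for all leaves }Q.$$
*Here $C$ depends only on $d$ and $C_1$.*

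For a leaf $Q$, let $F(x)=\exp_{z_Q}(T_Q^\top x)$ on $B=\{|x|\le C_0r\}$. As a map into $\mathbb R^D$, it has $C^\beta$ norm at most $C$. Write
$$F(x)-z_Q=\sum_{1\le|\alpha|<\beta}\frac{x^\alpha}{\alpha!}\partial^\alpha F(0)+r^\beta R(x).\tag{5}$$
Then $R(0)=0$ and $R$ is $C/r$-Lipschitz. Hence
$$W_Q=R(B)\cup\{\partial^\alpha F(0):1\le|\alpha|<\beta\}$$
is admissible in Lemma 7. Apply the lemma to each row of $T_Q$. It gives matrices $(L_Q)$, from a list of $e^{CN}D^C$ families depending only on $\mathcal T$, with
$$\sup_{w\in W_Q}|(L_Q-T_Q)w|\le C\eta.\tag{6}$$

**Step 3. The approximating class.** For each listed choice of $\Pi$, $\mathcal T$ and $(L_Q)$, consider the vector space of functions
$$z\mapsto\sum_{Q\text{ leaf}}\mathbf 1_Q(\Pi z)\,G_Q(L_Qz),$$
where the $G_Q$ are polynomials on $\mathbb R^d$ of degree at most $\beta^2$. Its dimension, and hence its pseudo-dimension, is at most $n_0=\lceil CN\rceil$. Let $\mathcal H$ be the union of these spaces. If $\mathcal H$ shatters $\ell\ge n_0$ points, Proposition 1(a) gives
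$$2^\ell\le e^{CN}D^C(e\ell/n_0)^{n_0}.$$
Thus $\dim_p\mathcal H\le C(N+\log D)$.

To bound the error, we use that the tangential part of an isometric embedding has a Taylor expansion of one order higher than the embedding itself.

**Lemma 8.** *There is a polynomial map $P$ of degree at most $\beta$, with coefficients bounded by $C$, $P(0)=0$ and $P'(0)=I$, such that $|T_Q(F(x)-z_Q)-P(x)|\le C|x|^{\beta+1}$ on $B$.*

Combining this with (5) and (6), we get
$$L_Q(F(x)-z_Q)=\tilde P(x)+O(r^\beta\eta),$$
where $\tilde P$ is a polynomial with bounded coefficients, $\tilde P(0)=0$ and $\tilde P'(0)=I+O(\eta)$. For large $J$, the degree $\beta$ Taylor polynomial $S$ of its local inverse also has bounded coefficients. Therefore
$$S\big(L_Q(F(x)-z_Q)\big)=x+O(r^\beta\eta)\quad\text{on }B.\tag{7}$$

Let $f\in W^{k,p}(1;M)$, and let $A_Q$ be its $W^{s,p}$ norm on $F(B)$. Since $s\le\beta+1$, Proposition 3 gives $\|f\circ F\|_{W^{s,p}(B)}\le CA_Q$. The Bramble–Hilbert lemma and equivalence of norms on polynomials give a polynomial $U$ of degree less than $s$ with
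$$\|f\circ F-U\|_{L^p(B)}\le Cr^sA_Q,\qquad\sup_{2B}|\nabla U|\le Cr^{-d/p}A_Q.$$
Take $G_Q(y)=U(S(y-L_Qz_Q))$. By (7), the $L^p$ error on $M\cap\Pi^{-1}Q$ is at most $C(r^s+r^\beta\eta)A_Q$. Bounded overlap gives $\|(A_Q)\|_{\ell^p}\le C$. This proves (1).

**Step 4. The ambient dimension cannot be removed.** Define $\mathsf e:\mathbb T^m\to\mathbb C^m$ by $\mathsf e(\theta)=m^{-1/2}(e^{2\pi i\theta_l})_{l\le m}$. Let $\nu$ be a Borel probability measure on a Euclidean space $\Omega$. Write $\mu_{z,\delta}$ for the law of $(x,z+\delta g)$ on $\Omega\times\mathbb T^m$, where $x\sim\nu$ and $g$ is an independent standard Gaussian vector.

**Lemma 9.** *Let $\mathcal C$ be a family of Borel subsets of $\Omega\times\mathbb T^m$ with VC dimension at most $n$, where $n\ge1$, and let $0<\delta\le1$. If*
$$\log m\ge C\big(n+\sqrt n\log(2/\delta)\big),$$
*then there are $z,z'\in\mathbb T^m$ with*
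$$|\mathsf e(z)-\mathsf e(z')|\ge1,\qquad\sup_{A\in\mathcal C}|\mu_{z,\delta}(A)-\mu_{z',\delta}(A)|\le\tfrac18 .$$

Let $\dim_p\mathcal H\le n\le c\log D$. Put $m=\lfloor(D-2d-1)/2\rfloor$, $K=C_2n$ for a large integer constant $C_2$, and $\delta=K^{-\beta-1}$. With $\Omega=\mathbb C^{d-1}\times\mathbb C\times\mathbb R$, regard $\Omega\times\mathbb C^m$ as a subspace of $\mathbb R^D$.

Divide $I=[\frac1{12},\frac16]$ into $K$ equal intervals, and let $I'$ be the union of their middle thirds. Let $\nu$ be the law of $(y,e^{4\pi it},0)$, with $(y,t)$ uniform on $(S^1)^{d-1}\times I'$. Since $\sqrt n\log(2/\delta)\le Cn$, Lemma 9 applies to the sets
$$A_h=\{(x,\theta):h(x,\mathsf e(\theta))\ge0\},\qquad h\in\mathcal H .$$
Lift the resulting points $z,z'$ to $[0,1)^m$.

Fix smooth functions $\chi_1,\chi_2:\mathbb T\to[0,1]$. Let $\chi_1$ equal $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\frac34]$. Let $\chi_2$ equal $1$ on $[\frac14,\frac12]$ and have support in $(\frac16,\frac7{12})$. Let $\psi_a$ be a rescaled bump that is supported in the $a$th interval and equals one on its middle third. For independent standard Gaussian vectors $g_a,g_a'$, set
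$$\theta(t)=z+\chi_1(t)(z'-z)+\delta\sum_a\big(\psi_a(t)g_a+\psi_a(t-\tfrac12)g_a'\big),$$
$$\gamma(t)=\big(e^{4\pi it},\chi_2(t),\mathsf e(\theta(t))\big),\qquad M=(S^1)^{d-1}\times\gamma(\mathbb T).$$

Let $\mu_+$ and $\mu_-$ be the laws of $(y,e^{4\pi it},0,\theta(t))$ for $t$ uniform on $I'$ and on $I'+\frac12$, respectively. Fix $y$ and a common offset within the middle thirds. The resulting $K$ points are independent, so we can apply Proposition 1(d) and then average over $y$ and the offset. This gives
$$\mathbb E\sup_h|\mu_+(A_h)-\mu_{z,\delta}(A_h)|\le C\sqrt{n/K},$$
and likewise for $\mu_-$ and $z'$. By Markov's inequality, we may fix a realization with
$$\sup_h|\mu_+(A_h)-\mu_-(A_h)|\le\tfrac12,\qquad\frac1m\sum_{a,l}\big(|g_{a,l}|^{2\beta}+|g'_{a,l}|^{2\beta}\big)\le CK.\tag{8}$$

We check that $M\in\mathfrak M_D$. On the $a$th interval, the derivatives of $\theta_l$ of orders $1,\dots,\beta$ are $O(1+|g_{a,l}|/K)$, and similarly on its translate by $\frac12$. So (8) gives $\|\gamma\|_{C^\beta}\le C$. It also shows that the bumps move $\mathsf e(\theta(t))$ by at most $\frac14$. Hence $|\gamma(t)-\gamma(t+\frac12)|\ge\frac12$ for all $t$: use the last component on $[0,\frac14]$ and $\chi_2$ on $[\frac14,\frac12]$. Together with the component $e^{4\pi it}$, this makes $\gamma$ uniformly bi-Lipschitz. Thus $M$, being a product of closed curves, is a flat torus in $\mathfrak M_D$.

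There is $f\in W^{k,p}(1;M)$, depending only on arclength along $\gamma$, that equals $c$ over $I$ and $-c$ over $I+\frac12$. Over $I'$ and $I'+\frac12$ the speed of $\gamma$ is exactly $4\pi$. So for every $h\in\mathcal H$, (8) gives
$$\|f-h\|_{L^1(M)}\ge c\big(1-\mu_+(A_h)+\mu_-(A_h)\big)\ge c/2.$$
This proves (2).

**Step 5. Saturation of smoothness.** Let $1/r$ be a large multiple of $8$. Divide $\mathbb T^d$ into cubes of side $r$, called cells. The *core* of a cell is the concentric cube of side $r/3$.

**Lemma 10.** *For each choice $\sigma$ of one sign per cell, there is an isometric embedding $\iota_\sigma$ of the flat torus $\mathbb T^d$, with image in $\mathfrak M_D$, such that for $x$ in the core of cell $a$ the point*
$$Z(x)=\iota_\sigma(x+\sigma_ar^{\beta+1}e_1)$$
*does not depend on $\sigma$.*

Let $f_0(x)=(2\pi)^{-k}\sin(2\pi x_1)$, so that $f_\sigma=f_0\circ\iota_\sigma^{-1}$ lies in the Sobolev ball. Consider the $K=r^{-d}/8$ cells in $\{0\le x_1\le\frac18\}$. On the core of such a cell,
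$$\sigma_a\big(f_\sigma(Z(x))-f_0(x)\big)\ge cr^{\beta+1}.$$
So whenever $h$ errs on $(Z(x),f_0(x),\sigma_a)$, it differs from $f_\sigma$ at $Z(x)$ by at least $cr^{\beta+1}$.

Let $\dim_p\mathcal H\le n$, and choose $r\asymp n^{-1/d}$ with $K\ge C_2n$. Take independent uniform signs, and one point in each core at a common offset. A fixed $h$ errs on each triple with probability $\frac12$. By Proposition 1(d), the least error frequency over $\mathcal H$ has expectation at least $\frac14$. Integrating over the offset gives
$$\mathbb E_\sigma\inf_{h\in\mathcal H}\|f_\sigma-h\|_{L^1}\ge cr^{\beta+1}.$$
Now apply the same argument to one fixed embedding, with threshold zero and with targets that are sums of bumps of heights $c\sigma_ar^k$. This recovers the known lower bound $cr^k$. The two bounds prove (3), and hence the theorem. ∎

### 3.3 Relationship with existing bounds

Chen et al. (2022, Thm. 1) approximate Hölder functions of order $k$ with ReLU networks having
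$$O\big(\varepsilon^{-d/k}\log\tfrac1\varepsilon+D\log\tfrac1\varepsilon+D\log D\big)$$
weights. For $k\le\beta+1$, Theorem 5 shows that the statistical complexity needs neither the factor $\log\frac1\varepsilon$ nor the linear terms in $D$. Their Hölder norms are defined through projections onto tangent planes, and so are extrinsic. By (3), when $k>\beta+1$ no class attains the exponent $d/k$ uniformly for the intrinsic Sobolev balls.

The standard sample complexity bound for a bounded class is linear in its pseudo-dimension (Anthony and Bartlett, 1999, Thm. 19.2). After clipping, the class of Step 3 therefore has generalization bounds in which $D$ enters only through $\log D$.

The lower bound (2) concerns fixed classes, and does not restrict all learning algorithms. Nearest-neighbour methods learn Lipschitz functions at rates governed by the intrinsic dimension (Kpotufe, 2011). By (2), a guarantee free of $D$ cannot be obtained from the pseudo-dimension of any fixed class.

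## 4 Conclusion

Under the hypotheses of Theorem 5, not knowing the manifold costs an additive $\log D$ in pseudo-dimension and caps the usable smoothness at $\beta+1$. For curves, the cost can be polynomial in $D$.

Some cases remain open. For $d=2$ and $k>\beta$, the bounds (1)–(3) determine $n(\varepsilon,D)$ only up to a factor $(\log D)^{2/(\beta+1)}$ in the first term. For $d=1$ and $k>\beta\ge3$ they leave a polynomial gap. We have not treated $q>p$. Our optimal class is obtained by random selection, and an efficiently searchable version would be of interest.

## Appendix A. Proof of Lemma 7

We pass from Gaussian small-ball probabilities to coverings, in the spirit of Kuelbs and Li (1993). Two facts about a standard Gaussian measure $\gamma$ and symmetric convex sets $E,E'$ are needed:
$$\gamma(E\cap E')\ge\gamma(E)\gamma(E'),\qquad\gamma(E+x)\ge e^{-|x|^2/2}\gamma(E).\tag{9}$$
The first is the Gaussian correlation inequality (Royen, 2014). The second follows by symmetrizing the shifted density.

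**Coarse levels.** If $D>N$, put $j_0=0$. Otherwise, let $j_0$ be the largest integer with $2^{j_0d}D\le N$. Descend from the roots to level $j_0$. At level $j$, choose $\bar v_Q$ within $2^{-j}$ of $v_Q$, from a fixed net of the ball $B(\bar v_{Q'},(C_1+2)2^{-j})$. There are $C^D$ choices per vertex, hence at most $e^{CN}$ in total. At levels $j\ge j_0$, subtract from $v_Q$ the vector $\bar v$ of its ancestor at level $j_0$.

In either case, it now suffices to treat instances whose roots are at level $j_0$, and $2^{(J-j_0)d}\asymp\min\{D,N\}$.

**A random guess.** Put
$$a_j=N^{-1/2}2^{j(d/2-1)}=r\,2^{(J-j)(1-d/2)},\qquad a=\sum_{j=j_0}^Ja_j\le C\eta .$$
Attach an independent standard Gaussian vector in $\mathbb R^D$ to each vertex. For a leaf $Q$, let $u_Q$ be the sum of these vectors along its path from the root, with weight $\sqrt{aa_j}$ at level $j$. Then $u_Q\sim\mathcal N(0,a^2I)$. By Dudley's bound and Markov's inequality, the symmetric convex event
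$$\sup_{w\in W_Q}|\langle u_Q,w\rangle|\le Ca,\qquad|u_Q|\le Ca\sqrt D$$
has probability at least $\frac12$. By (9), these events hold for all leaves with probability at least $e^{-CN}$.

Shift the Gaussian vector at each vertex $Q$ of level $j$ by $(v_Q-v_{Q'})/\sqrt{aa_j}$. This shifts each leaf value $u_Q$ by $v_Q$. The squared length of the total shift is at most
$$C\sum_j\frac{2^{j(d-2)}}{aa_j}=C\sum_j\frac{Na_j}{a}=CN.$$
By (9) again, with probability at least $e^{-CN}$, all leaves satisfy
$$\sup_{w\in W_Q}|\langle u_Q-v_Q,w\rangle|\le C\eta,\qquad|u_Q-v_Q|\le C\eta\sqrt D.\tag{10}$$

**Selection.** Compare instances by the largest distance between corresponding vectors $v_Q$ or, in the Hausdorff sense, sets $W_Q$. For $\zeta=r/\sqrt D$, each $W_Q$ is within $\zeta$ of a set of at most $(C/\zeta)^d$ points from a fixed net of size $(C/\zeta)^D$. So the instances have a $\zeta$-net of log-cardinality at most $(DN)^C$.

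The selection principle gives $e^{CN}(DN)^C$ families such that each member of this net satisfies (10) for one of them. Moving to an instance at distance $\zeta$ changes the supremum in (10) by at most $C\eta\sqrt D\,\zeta+C\zeta\le C\eta$. ∎

## Appendix B. Proof of Lemma 9

Let $\mu$ be the product of $\nu$ and the uniform measure on $\mathbb T^m$. Each $\mu_{z,\delta}$ has a bounded positive density with respect to $\mu$. We may therefore replace $\mathcal C$ by a countable subfamily that is dense in $L^1(\mu)$. Let
$$\mathcal C'=\{A\triangle B:A,B\in\mathcal C,\ \mu(A\triangle B)>0\},\qquad L_A(z,\delta)=\log\frac e{\mu_{z,\delta}(A)}\ge1 .$$
The main point is that, for a typical $z$, no set in $\mathcal C'$ of very small $\mu$-measure captures much of $\mu_{z,\delta}$.

**Derivatives in a random direction.** Let $v$ be standard Gaussian, or uniform on $[-\frac12,\frac12]^m$. We claim that for every $z$ and every $\delta>0$,
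$$\mathbb E_v\sup_{A\in\mathcal C'}|\partial_v\log L_A(z,\delta)|\le C\sqrt n/\delta .\tag{11}$$

Put $b_A=\mathbb E[g\,\mathbf 1_A(x,z+\delta g)]=\delta\nabla_z\mu_{z,\delta}(A)$. By Proposition 1(c), for each $i\ge1$ the family $\mathcal C'$ has an $e^{-i}$-net $\mathcal N_i$ for $\mu_{z,\delta}$, of size at most $e^{Cni}$. Add $\emptyset$ to each net, and put $\mathcal N_0=\{\emptyset\}$.

Call $(B,B')\in\mathcal N_i\times\mathcal N_{i-1}$ an $i$-link if $\mu_{z,\delta}(B\triangle B')\le4e^{-i}$. Truncating $\langle g,u\rangle$ at $2\sqrt i$, for unit vectors $u$, shows that each $i$-link satisfies $|b_B-b_{B'}|\le C\sqrt i\,e^{-i}$. Define
$$Y=\sup_{i\ge1}\ \max_{i\text{-links}}\frac{|\langle b_B-b_{B'},v\rangle|}{ie^{-i}}.$$
Since $v$ is subgaussian, $\mathbb P(Y>t)\le\sum_i2e^{Cni-ct^2i}$. Hence $\mathbb EY\le C\sqrt n$.

Suppose $e^{-j-1}<\mu_{z,\delta}(A)\le e^{-j}$. Approximate $A$ by $\emptyset$ in $\mathcal N_j$, and by a nearest element of each later net. Telescoping gives
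$$|\langle b_A,v\rangle|\le Y\sum_{i>j}ie^{-i}\le CY\mu_{z,\delta}(A)\,L_A(z,\delta).$$
This proves (11).

**Comparing scales.** Now let $z$ be uniform and independent of $v$. For each $t$, the point $z+tv$ is again uniform and independent of $v$. Take $v$ Gaussian, and set
$$S_\delta(z)=\mathbb E_v\sup_{A\in\mathcal C'}\big|\log L_A(z+\sqrt3\,\delta v,\delta)-\log L_A(z,\delta)\big|.$$
Integrating (11) along the segment gives $\mathbb E_zS_\delta\le C\sqrt n$.

We have $\mu_{z,2\delta}=\mathbb E_v\,\mu_{z+\sqrt3\delta v,\delta}$. For at least half of the $v$, the supremum above is at most $2S_\delta(z)$. Consequently
$$L_A(z,2\delta)\le\log2+e^{2S_\delta(z)}L_A(z,\delta)\le2e^{2S_\delta(z)}L_A(z,\delta).$$
Double the scale until it reaches some $\delta'\ge1$. Then apply the same argument once more with $v$ uniform on the cube, using $\mu=\mathbb E_v\,\mu_{z+v,\delta'}$.

There are $O(\log(2/\delta))$ steps. Apply Markov's inequality to the sum of the corresponding variables $S$. We obtain a set $G\subset\mathbb T^m$ of measure at least $\frac12$ such that, for $z\in G$ and $A\in\mathcal C'$,
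$$\log\frac e{\mu(A)}\le R\,L_A(z,\delta),\qquad R=\exp\big(C\sqrt n\log(2/\delta)\big).\tag{12}$$

**Counting.** Let $\mathcal N\subset\mathcal C$ be an $e^{-5R}$-net for $\mu$, with $\log|\mathcal N|\le CnR$. By (12), it is a $\frac1{32}$-net for every $\mu_{z,\delta}$ with $z\in G$.

By Hoeffding's inequality, any probability measure agrees on $\mathcal N$, to within $\frac1{32}$, with the empirical measure of a list of $\lceil CnR\rceil$ atoms of $\mathcal N$. By Proposition 1(b), there are at most $\exp(C2^nn^2R^2)$ such lists. So one list serves all $z$ in a set $G'\subset G$ of measure at least $\exp(-C2^nn^2R^2)$. For $z,z'\in G'$, the two measures differ by at most $\frac4{32}$ on every set in $\mathcal C$.

Finally, fix $z\in G'$. For uniform $z'$, the quantity $|\mathsf e(z)-\mathsf e(z')|^2$ is an average of $m$ independent variables in $[0,4]$ with mean $2$. It is below $1$ with probability at most $e^{-m/8}$. By the hypothesis on $m$, this is less than the measure of $G'$, so a suitable $z'\in G'$ exists. ∎

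## Appendix C. Isometric Embedding Lemmas

**Proof of Lemma 8.** The inner products $\langle\partial_lF,\partial_{ij}F\rangle$ are the Christoffel symbols of the first kind. They have bounded $C^{\beta-1}$ norm by Proposition 3. Differentiate them $\beta-2$ times. For $|\alpha|=\beta$, this expresses $\langle\partial_lF,\partial^\alpha F\rangle$ through a derivative of a Christoffel symbol and inner products of derivatives of $F$ of orders at most $\beta-1$. It is therefore $C$-Lipschitz.

Since $\partial_lF(x)=\partial_lF(0)+O(|x|)$ and $|\partial^\alpha F|\le C$, it follows that
$$\langle\partial_lF(0),\partial^\alpha F(x)\rangle=\langle\partial_lF(0),\partial^\alpha F(0)\rangle+O(|x|).$$
The vectors $\partial_lF(0)$ are the rows of $T_Q$. So the degree $\beta$ Taylor polynomial of $T_Q(F-z_Q)$ has the stated properties. ∎

**Proof of Lemma 10.** Fix $\psi\in C_c^\infty((0,1)^d)$ equal to one near $[\frac13,\frac23]^d$, and extend it periodically. Regard $\sigma$ as a function that is constant on cells, and put
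$$\phi_\sigma(x)=x+\sigma r^{\beta+1}\psi(x/r)e_1.$$
For small $r$ this is a diffeomorphism, and it and its inverse have bounded derivatives up to order $\beta$. With all coefficients evaluated at $x/r$,
$$\phi_\sigma^*|dx|^2=|dx|^2+2\sigma r^\beta\,dx_1d\psi+r^{2\beta}d\psi^2.\tag{13}$$
We realize this metric by an embedding that does not depend on $\sigma$ on the cores.

Let $\xi$ range over the vectors $e_i+e_j$ with $i\le j$. The forms $(\xi\cdot dx)^2$ are a basis of the quadratic forms. Thus $dx_1d\psi=\sum_\xi a_\xi(\xi\cdot dx)^2$, where each $a_\xi$ is a linear combination of first derivatives of $\psi$. Fix $b>0$ so that $g_1=|dx|^2-b^2\sum_\xi(\xi\cdot dx)^2$ is positive definite. The map
$$V_\sigma(x)=\Big(\frac{b+\sigma r^\beta a_\xi(x/r)/b}{2\pi}\,e^{2\pi i\xi\cdot x}\Big)_\xi$$
induces the metric (13) minus $g_1-r^{2\beta-2}S_1-r^{2\beta}S_2$, where
$$S_1=(2\pi b)^{-2}\sum_\xi da_\xi^2,\qquad S_2=b^{-2}\sum_\xi a_\xi^2(\xi\cdot dx)^2-d\psi^2 .$$
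This deficit does not involve $\sigma$.

Choose $A$ so that $Ag_1-S_1$ and $Ag_1-S_2$ are positive definite. By Nash (1956), there are smooth Euclidean embeddings $U_0,U_1,U_2$ of $\mathbb T^d$ inducing $g_1$, $Ag_1-S_1$ and $Ag_1-S_2$, respectively. They are chosen once, depending only on $d$. Then
$$F_\sigma(x)=\Big(V_\sigma(x),\ \sqrt{1-Ar^{2\beta-2}-Ar^{2\beta}}\;U_0(x),\ r^\beta U_1(x/r),\ r^{\beta+1}U_2(x/r)\Big)$$
induces exactly (13). Its $C^\beta$ norm is bounded, and the component $U_0$ makes it uniformly bi-Lipschitz. So $\iota_\sigma=F_\sigma\circ\phi_\sigma^{-1}$ is isometric, with image in $\mathfrak M_D$. On the cores all $a_\xi(x/r)$ vanish, so $F_\sigma$ does not depend on $\sigma$ there. ∎

## Appendix D. Proof of Theorem 6

By (1) and (2), it suffices to show that for all $n\ge1$,
$$\rho_n(D)\ge c\,n^{-3}\sqrt{\min\{D,n\}}.\tag{14}$$
Let $\dim_p\mathcal H\le n$. For a large constant $C_2$, put
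$$m=\min\{D-2,n\},\quad B=\lceil C_2n/m\rceil,\quad b=1/B,\quad r=\frac b{3m},\quad\kappa=\frac{r^2b}{\sqrt m}.$$
Then $K=Bm\ge C_2n$, and $\kappa$ has the order of the right side of (14). Fix orthonormal vectors $e_0,e_1,\dots,e_m,e_*$.

**Step 1. A family of curves.** For $0\le i<B$, take $y_i\in[-1,1]^m$ and $\sigma_i\in\{\pm1\}^m$, viewed in the span of $e_1,\dots,e_m$. Put
$$z_i=ib\,e_0+\frac{b^2}{\sqrt m}y_i,\qquad T_i=\sqrt{1-b^2}\,e_0+\frac b{\sqrt m}\sigma_i .$$
For each $0\le a<m$, also take an index $l=l(i,a)\in\{1,\dots,m\}$. Fix $\psi\in C_c^\infty(0,1)$ equal to one on $[\frac14,\frac34]$. Define the $i$th arc on $0\le t\le b/3$ by
$$t\mapsto z_i+tT_i+r^2\psi(t/r-a)\big(e_l-\langle e_l,T_i\rangle T_i\big),\qquad ar\le t\le(a+1)r .$$
The vector in parentheses is orthogonal to $T_i$ and has squared length $1-b^2/m$. So arclength along the arc is a function of $t$ alone.

Join consecutive arcs by graphs over the $e_0$-axis, interpolating between the two lines with a smooth cutoff. These graphs have slope $O(b)$ and bounded curvature, so each exceeds its projection in length by at most $C'b^3$. Add a bump of height $O(b^2)$ in the direction $e_*$. By the intermediate value theorem, the excess can be made exactly $C'b^3$.

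Join the two ends to the axis in the same way, and close the curve by a fixed oval arc in the $(e_0,e_*)$-plane. The resulting curve $M$ lies in $\mathfrak M_D$.

Choose $f\in W^{k,p}(1;M)$ equal, along all the arcs, to a fixed $c_0>0$ times arclength from $z_0$. If $t/r-a\in[\frac13,\frac23]$ and $l=l(i,a)$, then the point
$$Z_{i,l}(t)=z_i+tT_i+r^2e_l$$
lies on the $i$th arc at parameter $t+\kappa\sigma_{i,l}$. Therefore
$$f(Z_{i,l}(t))=\tau_i(t)+c_0\kappa\,\sigma_{i,l},\tag{15}$$
where $\tau_i(t)$ depends on none of our choices.

**Step 2. Choosing the directions.** Take all $y_{i,l}$ and $\sigma_{i,l}$ independent and uniform. Fix $t$, and condition on the points $z_i+tT_i$. This fixes all $Z_{i,l}(t)$, and the signs remain independent.

The sign $\sigma_{i,l}$ is conditionally uniform whenever $|y_{i,l}+t\sigma_{i,l}/b|\le\frac23$, an event of probability $\frac23$. Apply Proposition 1(d) to the $K$ triples $(Z_{i,l}(t),\tau_i(t),\sigma_{i,l})$. The least error frequency over $\mathcal H$ has expectation at least $\frac13-C\sqrt{n/K}\ge\frac14$.

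Average over $t$ in the middle thirds. We may then fix $y$ and $\sigma$ so that every $h\in\mathcal H$ errs with probability at least $\frac14$ for uniform $(i,l,t)$.

**Step 3. Choosing the bumps.** Take the indices $l(i,a)$ independent and uniform. For each offset $u\in[\frac13,\frac23]$, apply Proposition 1(d) to the $K$ triples with $t=(a+u)r$ and $l=l(i,a)$, and then average over $u$. For some choice of indices, every $h\in\mathcal H$ errs on at least $\frac18$ of these triples.

The corresponding points fill a subset of $M$ of length $Bmr/3=\frac19$. By (15), every $h\in\mathcal H$ satisfies $\|f-h\|_{L^1(M)}\ge c_0\kappa/72$. This proves (14). ∎
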